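# On the Long-Time Dynamics of Self-Play and the Cost of Evolutionary Stability in Block Isotropic Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Block isotropic Gaussian fields are random skew-symmetric functions on $\mathbb R^D\times\mathbb R^D$ that serve as null models for competition between agents with $D$ traits. In [1], their gradient and Hessian were characterized at a point fixed in advance. We study points chosen by selection, as $D\to\infty$. We assume a smooth, completely monotone kernel that decays like $\exp(-a\tau^\gamma)$ in the squared distance $\tau$. This covers the squared exponential kernel ($\gamma=1$) and sufficiently smooth Matérn kernels ($\gamma=1/2$). First, we solve noiseless gradient self-play in discrete time, at any fixed normalized step size. With high probability, the distances and payoffs between all pairs among the first $\exp(cD^\gamma)$ generations follow explicit deterministic laws. For $\gamma=1$, this exponential scale is optimal. Next, we show that the lineage is a perfect hierarchy up to a sharp horizon of order $(\log D)^{1/\gamma}$ generations, and that any fixed number of generations spaced beyond this horizon form an asymptotically uniform random tournament. Finally, we show that locating a local evolutionarily stable strategy takes $\exp\big((\tfrac{\log 3}{4}+o(1))D^2\big)$ linear measurements of the field under the best possible adaptive rule.

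## 1 Introduction

A symmetric zero-sum game on a trait space is described by a skew-symmetric function $f$, where $f(x,y)$ is the advantage of an agent with traits $x$ over one with traits $y$. Such games are used to model both biological competition and the training of artificial agents [3, 4]. When the mechanics of the game are unknown, it is natural to draw $f$ from a Gaussian field [2]. Jeong and Strang [1] proved that, for block isotropic fields, the local quadratic model at a fixed point consists of an isotropic Gaussian gradient, a GOE block and a skew-symmetric Gaussian block, all independent.

An evolving population does not sit at a point fixed in advance, and its location matters. Cebra and Strang [3] showed that a population concentrating where the self-play gradient is nonzero becomes hierarchical, while one concentrating at an interior equilibrium can retain cycles. Richland and Strang [2] left open the case of traits that develop in response to the random field. We therefore ask where selection goes in this model, whether it makes lasting progress, and whether it can reach a stable equilibrium.

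We answer these questions in high dimension, for smooth completely monotone kernels with decay exponent $\gamma\in(0,1]$ (Assumption 1). Discrete-time self-play diffuses through trait space according to an explicit law for $\exp(cD^\gamma)$ generations, and its gradient keeps an almost constant length (Theorem 10). Each generation beats its parent, but these gains do not accumulate. A typical generation beats its ancestors up to a sharp horizon of order $(\log D)^{1/\gamma}$, after which the outcome is asymptotically a fair coin (Theorem 12). This is a quantitative form of Red Queen evolution [5]. A different learning rule cannot stabilize the population quickly either. The number of linear measurements needed to locate a local evolutionarily stable strategy is $\exp((\frac{\log3}{4}+o(1))D^2)$ (Theorem 14).

Nonconvergent evolution in high dimension was observed numerically in [6]. Mean-field equations for motion in a random force field were derived nonrigorously by Le Doussal, Cugliandolo and Peliti [7]. Our recursion for distances is a discrete-time, zero-temperature case of theirs. The closest rigorous result is that of Benning and Döring [8], who treat a fixed number of gradient steps on a scalar isotropic field. Related mean-field theorems cover bounded horizons [9], or growing horizons shorter than the dimension [10]. We use the Gaussian conditioning common to this literature [11]. The additional difficulty here is that the past steps soon span the whole space, and the analysis must then continue for superpolynomially many more steps.

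The scarcity of stable equilibria in nongradient fields was studied by Ben Arous, Fyodorov and Khoruzhenko [12], and worst-case exponential query bounds for min-max problems appear in [13]. Scarcity alone does not give a query bound, since an analytic field can be extrapolated far from where it was measured. We close this gap by combining the Kac–Rice formula with a divergence estimate of the kind used in adaptive sensing [14].

Section 2 introduces the model. Section 3 proves the long-time law for self-play, first at short lags and then at all lags. Section 4 locates the horizon of hierarchy, and Section 5 treats arbitrary learning rules. Two matrix estimates are proved in Appendix A.

## 2 Preliminaries on Block Isotropic Gaussian Fields

### 2.1 The Self-Play Gradient Field

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

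**Definition 1 (Block Isotropic Field [1]).** Let $u$ be a centered Gaussian field on $\mathbb R^{2D}$ whose covariance at squared distance $\tau$ is $h(\tau)$. Set $f(x,y)=u(x,y)-u(y,x)$ for $x,y\in\mathbb R^D$, so that
$$\operatorname{Cov}\big(f(x,y),f(x',y')\big)=2h\big(|x-x'|^2+|y-y'|^2\big)-2h\big(|x-y'|^2+|y-x'|^2\big).\tag{1}$$
We say that $x$ *beats* $y$ if $f(x,y)>0$. The *self-play gradient* is $g(z)=\nabla_xf(x,z)|_{x=z}$, and $J(z)$ is its Jacobian.

By the chain rule, $J=H^{(1,1)}+H^{(1,2)}$, where $H^{(1,1)}$ and $H^{(1,2)}$ are the diagonal and off-diagonal Hessian blocks of $f$ at $(z,z)$. They are the symmetric and skew-symmetric parts of $J$.

**Assumption 1 (Kernel).** The function $h$ does not depend on $D$, is completely monotone, belongs to $C^4[0,\infty)$, and vanishes at infinity. The function $\kappa(\tau):=-4h'(2\tau)$ satisfies $\kappa(0)=1$ and
$$\lim_{\tau\to\infty}\tau^{-\gamma}\log\kappa(\tau)=-a\qquad\text{for some }a>0,\ \gamma\in(0,1].$$

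This assumption holds throughout the paper. The condition $\kappa(0)=1$ only fixes the unit of payoff. The squared exponential kernel has $\gamma=1$. Matérn kernels with smoothness parameter greater than $4$ have $\gamma=1/2$. We use a version of $f$ with $C^3$ sample paths.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $h$ and on the step size $\eta$ introduced below.

By Bernstein's theorem, $\kappa(\tau)=\int e^{-s\tau}\nu(ds)$ for a probability measure $\nu$ on $(0,\infty)$. In particular, $\kappa(|z-w|^2)$ is strictly positive definite in every dimension [15]. The same representation gives $\tau^j|\kappa^{(j)}(\tau)|\le C_j\kappa(\tau/2)$. Hence
$$\kappa(\tau)\le Ce^{-c\tau^\gamma},\qquad|\kappa((1+\varepsilon)\tau)-\kappa(\tau)|\le C|\varepsilon|e^{-c\tau^\gamma}\quad\text{for }|\varepsilon|\le\tfrac12.\tag{2}$$

**Proposition 1 (Global Law of the Gradient).** For all $x,y,z,w\in\mathbb R^D$,
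$$\operatorname{Cov}\big(f(x,y),g(w)\big)=\kappa\Big(\frac{|x-w|^2+|y-w|^2}{2}\Big)(x-y),\qquad\operatorname{Cov}\big(g_i(z),g_j(w)\big)=\kappa(|z-w|^2)\,\delta_{ij}.$$
Thus the coordinates of $g$ are independent stationary fields. The matrix $J(z)$ is independent of $g(z)$ and has independent $\mathcal N(0,\beta^2)$ entries, where $\beta^2=-2\kappa'(0)$.

*Proof.* Differentiating (1) in $x'$ at $x'=y'=w$ gives the first identity. Differentiating that identity in $x$ at $x=y=z$ gives the second. The law of $(g(z),J(z))$ follows by differentiating the second at $w=z$, and agrees with the pointwise description in [1]. ∎

### 2.2 Adaptive Measurements

**Definition 2 (Learning Rule).** A *measurement* is the value at $f$ of a continuous linear functional on $C^2(\mathbb R^{2D})$. Examples include a payoff, a first or second partial derivative, and the average of either over compactly supported populations. A *learning rule with $N$ measurements* chooses each functional measurably from the previous answers and an independent random seed. It then outputs a point $\hat z\in\mathbb R^D$.

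**Lemma 2 (Adaptive Conditioning).** Given the seed and the first $k$ answers, $f$ is Gaussian. Its mean and covariance are given by the usual regression formulas, with the chosen functionals treated as deterministic.

*Proof.* This standard fact (cf. [8, 11]) follows by induction. Given the seed and $k-1$ answers, the field is Gaussian and the $k$th functional is fixed. ∎

## 3 Self-Play over Long Times

### 3.1 The Mean-Field Law

**Definition 3 (Self-Play).** Fix $\eta>0$. Self-play is the sequence
$$z_0=0,\qquad z_{n+1}=z_n+\eta v_n,\qquad v_n=g(z_n)/\sqrt D.$$

With this normalization, a typical step has length about $\eta$. Once $f$ has been drawn, the sequence is deterministic.

**Definition 4 (Mean-Field Distance and Advantage).** Set $\Delta(0)=0$ and, for $\ell\ge1$,
$$\Delta(\ell)=\eta^2\sum_{j,k=0}^{\ell-1}\kappa\big(\Delta(|j-k|)\big),\qquad F(\ell)=\eta\sum_{j=0}^{\ell-1}\kappa\Big(\frac{\Delta(j)+\Delta(\ell-j)}2\Big).$$
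Let $r(m)=\kappa(\Delta(|m|))$, and let $R$ be the Toeplitz matrix $(r(j-k))$. The *diffusion constant* is $\mathfrak d=\eta^2\sum_{m\in\mathbb Z}r(m)$.

The diagonal terms give $\Delta(\ell)\ge\eta^2\ell$, so $r(m)\le Ce^{-c|m|^\gamma}$. Therefore
$$\Delta(\ell)=\mathfrak d\ell-\eta^2\sum_{m\in\mathbb Z}\min(|m|,\ell)\,r(m)=\mathfrak d\ell+O(1).\tag{3}$$

**Lemma 3 (Nondegeneracy).** There is $\lambda>0$ such that $2\lambda\,\mathrm{Id}\preceq R\preceq C\,\mathrm{Id}$.

The proof is in Appendix A.

**Example: Squared Exponential Kernel.** Take $h(\tau)=\frac12e^{-\tau/2}$, so that $\kappa(\tau)=e^{-\tau}$. Definition 4 gives
$$\Delta(\ell+1)-2\Delta(\ell)+\Delta(\ell-1)=2\eta^2e^{-\Delta(\ell)},$$
which is the central difference scheme for $\Delta''=2e^{-\Delta}$. As $\eta\to0$ with $\eta\ell\to t>0$,
$$\Delta(\ell)\to2\log\cosh t,\qquad F(\ell)\to\int_0^t\frac{ds}{\cosh s\,\cosh(t-s)}=\frac{2\log\cosh t}{\sinh t}.$$
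The advantage over an ancestor first grows with the lag and then decays to zero. In the theorems below, $\eta$ stays fixed as $D\to\infty$.

### 3.2 Short Lags

**Notation (Innovations).** Let $\mathcal F_n=\sigma(v_0,\dots,v_{n-1})$, and put
$$\Delta_{jk}=|z_j-z_k|^2,\qquad K_{jk}=\kappa(\Delta_{jk}),\qquad\varepsilon_{jk}=\frac{\Delta_{jk}}{\Delta(|j-k|)}-1\quad(j\ne k).$$
For a set $I$ of indices, $K_I$ and $R_I$ are principal submatrices, and $G_I=(\langle v_j,v_k\rangle)_{j,k\in I}$. Intervals are always intervals of integers.

If $z_0,\dots,z_n$ are distinct, then $K_{[0,n]}$ is positive definite, so $z_{n+1}$ has a conditional density. Hence all the $z_n$ are distinct almost surely. Let $K=LL^{\mathsf T}$ be the Cholesky factorization. Proposition 1 and Lemma 2 give
$$v_n=\sum_{k\le n}L_{nk}\,\xi_k,$$
where $\xi_n\sim\mathcal N(0,\mathrm{Id}/D)$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. This representation is exact for every $n$, including $n>D$.

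Let $\omega(I)=\|(\langle\xi_j,\xi_k\rangle)_{j,k\in I}-\mathrm{Id}\|$. The standard bounds on the singular values of a Gaussian matrix [16] give
$$\mathbb P\big(\omega(I)>C\sqrt{b/D}\big)\le2e^{-b}\qquad\text{if }|I|\le2b\le D.\tag{4}$$

**Convention (Scales).** Fix a small $\delta>0$, and take $D$ large depending on $\delta$. Let $M=2\lfloor\delta^2D/2\rfloor$, and let $T$ be the largest multiple of $M$ below $\exp(\theta M^\gamma)$. We use the metric
$$\rho(j,k)=\min(|j-k|,M)^\gamma.$$
A quantity is *negligible* if it is $O(e^{-cM^\gamma})$. Only finitely many exponents $c$ occur below, and none depends on $\delta$ or $\theta$. We fix $\theta>0$ so small that negligible quantities stay negligible after multiplication by the fixed powers of $T$ that occur. In particular, $\sum_{k\le T}e^{-c\rho(j,k)}\le C$. Note also that $T\ge D$ for large $D$.

**Definition 5 (Regular History).** For a small constant $\varepsilon_0\le\frac12$, let $\mathcal G_n$ be the event that, for all $0\le j<k\le n$,
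$$|\varepsilon_{jk}|\le\varepsilon_0\quad\text{if }k-j\le M,\qquad\qquad\Delta_{jk}\ge\eta^2M/9\quad\text{if }k-j>M.$$

**Lemma 4 (Decay of Memory).** The constant $\varepsilon_0$ can be chosen so that the following holds on $\mathcal G_n$, for all $n\le T$. For every $I\subset[0,n]$ and $j,k\in I$,
$$\lambda\,\mathrm{Id}\preceq K_I\preceq C\,\mathrm{Id},\qquad|K_{jk}|+|L_{jk}|+|(K_I^{-1})_{jk}|\le Ce^{-c\rho(j,k)}.$$

The proof is in Appendix A. The next lemma shows that, on a regular history, the error in a window is controlled by nearby innovations alone. This is why errors do not accumulate over time.

**Lemma 5 (Local Law).** Let $n\le T$ and $1\le b\le M$. Let $I\subset[0,n]$ be an interval with $|I|\le b$, and let $I^+$ be its extension by $b$ indices to the left, stopping at $0$. Suppose that $\mathcal G_n$ holds and that $|\xi_j|\le2$ for $j\le n$. Then, with $\zeta=\omega(I^+)+e^{-cb^\gamma}$,
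$$\|G_I-K_I\|+\|K_I-R_I\|\le C\zeta,\qquad|\varepsilon_{jk}|\le C\zeta\quad\text{whenever }j<k\text{ and }[j,k)\subset I.$$

*Proof.* For a unit vector $y\in\mathbb R^I$,
$$\sum_jy_jv_j=\sum_i(L^{\mathsf T}y)_i\,\xi_i,\qquad|L^{\mathsf T}y|^2=y^{\mathsf T}K_Iy\le C.$$
By Lemma 4, the coefficients with $i\notin I^+$ have $\ell^1$ norm at most
$$C\sqrt b\,\Big(\sum_{m>b}e^{-cm^\gamma}+Te^{-cM^\gamma}\Big)\le Ce^{-c'b^\gamma}.$$
The remaining terms are controlled by $\omega(I^+)$, uniformly in their coefficients. Thus $|y^{\mathsf T}(G_I-K_I)y|\le C\zeta$.

Taking $y$ proportional to the indicator of $[j,k)$ gives
$$\Delta_{jk}=\eta^2\sum_{i,i'\in[j,k)}\kappa(\Delta_{ii'})+O\big(\zeta(k-j)\big).$$
Let $e(\ell)$ be the largest $|\varepsilon_{jk}|$ with $[j,k)\subset I$ and $k-j=\ell$. Every pair $i\ne i'$ in the sum has lag below $\ell$ and is covered by $\mathcal G_n$. Subtract the recursion for $\Delta(\ell)$, apply (2), and divide by $\Delta(\ell)\ge\eta^2\ell$. The result is
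$$e(\ell)\le C\zeta+C\sum_{m=1}^{\ell-1}e^{-cm^\gamma}e(m).$$
The discrete Gronwall inequality gives $e(\ell)\le C\zeta\prod_m(1+Ce^{-cm^\gamma})\le C'\zeta$. Finally, (2) bounds each absolute row sum of $K_I-R_I$ by $C\zeta$. ∎

**Proposition 6 (Regularity Persists).** There is an event $\mathcal W$, whose complement has negligible probability, on which:

1. $\mathcal G_T$ holds;
2. $|\xi_j|\le2$ and $|v_j|\le2$ for all $j\le T$;
3. $\omega(I)\le C\delta$ for every interval $I\subset[0,T]$ with $|I|\le2M$.

*Proof.* Let $\mathcal W$ be the event that item 3 holds and that, for all $0\le j<s\le T$, the projections of $\xi_s,\dots,\xi_{s+M-1}$ onto $(z_s-z_j)^\perp$ have Gram matrix at least $\frac14\mathrm{Id}$. The vector $z_s-z_j$ is independent of these innovations. So (4), in dimensions $D$ and $D-1$, gives $\mathbb P(\mathcal W^c)\le CT^2e^{-M}$. On $\mathcal W$, we have $|\xi_j|\le2$ for $j\le T$.

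We prove $\mathcal G_n$ on $\mathcal W$ by induction, the case $n=0$ being vacuous. Suppose that $\mathcal G_n$ holds and $n<T$. Lemma 5 with $b=M$ gives $|\varepsilon_{j,n+1}|\le C\delta\le\varepsilon_0$ whenever $n+1-j\le M$.

For the remaining $j$, put $s=n+1-M>j$ and write
$$z_{n+1}-z_s=\eta\sum_{k\le n}y_k\xi_k,\qquad y_k=\sum_{i=s}^nL_{ik}.$$
The entries of $K$ are positive, so $\sum_ky_k^2=\sum_{i,i'=s}^nK_{ii'}\ge M$. Lemma 4 gives $\sum_{k<s}|y_k|\le C$. Projecting onto $(z_s-z_j)^\perp$, we obtain
$$|z_{n+1}-z_j|\ge\eta\big(\tfrac12\sqrt{M-C}-C\big)\ge\eta\sqrt M/3.$$
This proves $\mathcal G_{n+1}$. The bound on $|v_j|$ follows from Lemma 5. ∎

### 3.3 Long Lags

Lemma 5 cannot be extended to windows longer than $D$, since their Gram matrices are singular. We instead condition on all short-range Gram matrices and use the rotational symmetry that remains.

Divide $[0,T)$ into blocks $B_i=[iM/2,(i+1)M/2)$, and put $B_{-1}=\varnothing$. By Lemma 2, the conditional law of $v_n$ given $\mathcal F_n$ is
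$$\mathcal N\Big(\sum_{j\in I}\alpha_jv_j,\ \frac{\sigma^2}D\,\mathrm{Id}\Big),\qquad\alpha=K_I^{-1}K_{I,n},\qquad\sigma^2=1-\alpha^{\mathsf T}K_{I,n},\tag{5}$$
with $I=[0,n)$.

**Definition 6 (Finite-Memory Chain).** The chain $\tilde v$ is generated by rule (5), applied to its own history, with $I=(B_{i-1}\cup B_i)\cap[0,n)$ for $n\in B_i$.

Its coefficients $\tilde\alpha$ and $\tilde\sigma$ depend only on the Gram matrix of $(\tilde v_j)_{j\in I}$.

**Lemma 7 (Coupling).** The sequences $v$ and $\tilde v$ can be coupled to agree on $[0,T)$ outside an event of negligible probability.

*Proof.* Consider a common history on which $\mathcal G_n$ holds and $|v_j|\le2$ for $j<n$. Let $I$ be the truncated index set and $I'=[0,n)\setminus I$. By Lemma 4, the full coefficients satisfy $|\alpha_j|\le Ce^{-c\rho(j,n)}$. Indices in $I'$ are more than $M/2$ from $n$, so $\alpha_{I'}$ is negligible.

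The equations defining $\alpha$ and $\tilde\alpha$ give $\tilde\alpha-\alpha_I=K_I^{-1}K_{I,I'}\alpha_{I'}$, which is also negligible. Hence the two conditional means differ negligibly, and so do $\sigma^2,\tilde\sigma^2\in[\lambda,1]$. By Pinsker's inequality, the total variation distance between the two transition laws is at most $C\sqrt D$ times the sum of these differences.

Couple each transition maximally. The probability of any disagreement is at most $\mathbb P(\mathcal W^c)$ plus $T$ times a negligible quantity. ∎

**Proposition 8 (Distances at All Lags).** Outside an event of negligible probability, $|\varepsilon_{mn}|\le C\delta$ for all $0\le m<n\le T$.

*Proof.* Lags up to $M$ are covered by Lemma 5 and Proposition 6. Fix $m<n$ with $\ell=n-m>M$. By Lemma 7, we may work with $\tilde v$.

Let $\Gamma$ be the collection of Gram matrices of $\tilde v$ on the sets $B_{i-1}\cup B_i$. Call $\Gamma$ *good* if each is within $C\delta$, in operator norm, of the corresponding submatrix of $R$. By Lemma 5 and Proposition 6, this fails with negligible probability. We condition on a good $\Gamma$.

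*Step 1: Geometry of adjacent blocks.* Let $E_i$ be the span of the vectors in block $i$, and let $P_i$ be the orthogonal projection onto $E_i$. Put $S_i=\sum_{j\in B_i\cap[m,n)}\tilde v_j$. We claim that
$$\eta^2|S_i|^2=\mathfrak d\,|B_i\cap[m,n)|+O(\delta M),\qquad|P_{i-1}S_i|\le C\delta\sqrt M,\qquad\|P_{i-1}P_i\|\le1-c.\tag{6}$$
The first estimate follows from (3). For the other two, note that each matrix in $\Gamma$ has spectrum in $[\lambda,C]$. A unit vector $y\in E_{i-1}$ therefore has a coefficient vector of norm between $c$ and $C$, and
$$|\langle y,S_i\rangle|\le C\sum_{j\in B_{i-1},\,k\in B_i}r(k-j)+C\delta\sqrt M\le C'\delta\sqrt M.$$
The same spectral bounds give $|y-y'|\ge c$ for all unit vectors $y\in E_{i-1}$ and $y'\in E_i$. This proves (6).

*Step 2: A martingale decomposition.* We use Gordin's construction [17]. Let $i_0,\dots,i_1$ index the blocks that meet $[m,n)$. Set $Z_{i_1+1}=0$ and define, backwards in $i$,
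$$Y_i=S_i+Z_{i+1},\qquad Z_i=P_{i-1}Y_i,\qquad d_i=Y_i-Z_i.$$
Since $Z_{i+1}\in E_i$, (6) gives $|Z_i|\le C\delta\sqrt M+(1-c)|Z_{i+1}|$. So every $|Z_i|$ is at most $C'\delta\sqrt M$. There are $O(\ell/M)$ blocks, and hence
$$\Big|\sum_iS_i-\sum_id_i\Big|=|Z_{i_0}|\le C\delta\sqrt\ell,\qquad V:=\sum_i|d_i|^2=\frac{\mathfrak d\ell}{\eta^2}\big(1+O(\delta)\big).\tag{7}$$

By backward induction, $Y_i$ is a linear combination of the vectors of block $i$ with $\Gamma$-measurable coefficients. Thus $d_i\in E_{i-1}^\perp$ is determined by $\Gamma$ and the blocks up to $i$. Its length is determined by $\Gamma$ alone.

Now condition only on the blocks up to $i-1$, and let $Q$ be an orthogonal map that fixes $E_{i-1}$ pointwise. By Definition 6, applying $Q$ to all later blocks preserves their conditional law. This operation leaves $\Gamma$ unchanged and sends $d_i$ to $Qd_i$. Therefore, given $\Gamma$ and the blocks up to $i-1$, the vector $d_i$ is uniform on a centered sphere in $E_{i-1}^\perp$. This space has dimension at least $D/2$.

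*Step 3: Concentration.* Write $|\sum_id_i|^2=V+U_{i_1}$, where $U$ is the martingale with increments $2\langle\sum_{k<i}d_k,d_i\rangle$. Stop $U$ when $|U|$ first reaches $\delta V$. Before that time, the partial sums of the $d_k$ have squared norm at most $2V$.

A coordinate of a uniform unit vector in $\mathbb R^p$ is subgaussian with variance proxy $1/p$. So the stopped increments are conditionally subgaussian with variance proxies $16V|d_i|^2/D$, whose sum is $16V^2/D$. Azuma's inequality gives
$$\mathbb P\big(|U_{i_1}|\ge\delta V\mid\Gamma\big)\le2e^{-\delta^2D/32}.$$
Off this event, (3) and (7) give $\eta^2|\sum_iS_i|^2=\Delta(\ell)(1+O(\delta))$. A union bound over at most $T^2$ pairs completes the proof. ∎

### 3.4 Payoffs along the Lineage

In this subsection, $K$ denotes $K_{[0,T)}$. For $m<n\le T$, define $w=w^{nm}\in\mathbb R^{[0,T)}$ by
$$w_j=\kappa\big(\tfrac12(\Delta_{nj}+\Delta_{mj})\big).$$
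By Proposition 1 and Lemma 2, the payoffs $f(z_n,z_m)$ are jointly Gaussian given $\mathcal F_T$. Their conditional means are $\sqrt D\,\mu_{nm}$, where
$$\mu_{nm}=\eta\sum_j(K^{-1}w)_j\sum_{i=m}^{n-1}\langle v_i,v_j\rangle.\tag{8}$$
Their conditional covariances equal (1) minus
$$\langle z_n-z_m,\,z_{n'}-z_{m'}\rangle\,(w^{nm})^{\mathsf T}K^{-1}w^{n'm'}.\tag{9}$$
In particular, each conditional variance is at most $2h(0)$.

**Lemma 9 (Conditional Mean Payoff).** Let $\ell=n-m$. On $\mathcal W$,
$$w_j+|(K^{-1}w)_j|\le Ce^{-c\rho(m,n)-c\rho(j,n)},\qquad|\mu_{nm}|\le C\ell\|w\|_1.\tag{10}$$
Suppose also that $4\ell\le b\le M$. Let $I=\{j\in[0,T):|j-n|<b/2\}$, and let $\zeta$ be as in Lemma 5. Then
$$\Big|\mu_{nm}-\eta\sum_{i=m}^{n-1}w_i\Big|\le C\ell\big(\zeta\|w\|_1+e^{-cb^\gamma}\big).\tag{11}$$

*Proof.* On $\mathcal G_T$, we have $w_j\le Ce^{-c\rho(j,m)-c\rho(j,n)}$. The triangle inequality and Lemma 4 give the first bound in (10). Lemma 4 also gives $\|K^{-1}w\|_1\le C\|w\|_1$, which implies the second.

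Replacing $\langle v_i,v_j\rangle$ by $K_{ij}$ in (8) gives exactly $\eta\sum_{i=m}^{n-1}w_i$. For $j\in I$, each replacement costs at most $C\zeta$, by Lemma 5. For $j\notin I$, each costs at most $5$, and $\sum_{j\notin I}|(K^{-1}w)_j|\le Ce^{-cb^\gamma}$. ∎

**Theorem 10 (Long-Time Law of Self-Play).** Let Assumption 1 hold, and fix $\eta,\varepsilon>0$. There is $c=c(h,\eta,\varepsilon)>0$ such that, for all large $D$, with probability at least $1-e^{-cD^\gamma}$,
$$\left|\frac{|z_n-z_m|^2}{\Delta(n-m)}-1\right|\le\varepsilon\qquad\text{and}\qquad\left|\frac{f(z_n,z_m)}{\sqrt D}-F(n-m)\right|\le\varepsilon$$
simultaneously for all $0\le m<n\le e^{cD^\gamma}$.

*Proof.* Take $\delta$ small compared with $\varepsilon$. The first estimate is Proposition 8.

For the second, work on $\mathcal W$. Suppose that $\ell\le M/4$, and apply (11) with $b=M$. Since $\ell\|w\|_1\le C$ by (10), the right side is $O(\delta)$. By Lemma 5 and (2),
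$$\eta\sum_{i=m}^{n-1}w_i=F(\ell)+O\big(\delta\ell e^{-c\ell^\gamma}\big).$$
If $\ell>M/4$, then $\mu_{nm}$ and $F(\ell)$ are both negligible. So $|\mu_{nm}-F(\ell)|\le C\delta$ in every case.

Given $\mathcal F_T$, the probability that $f(z_n,z_m)$ differs from $\sqrt D\mu_{nm}$ by more than $\delta\sqrt D$ is at most $2e^{-\delta^2D/(4h(0))}$. A union bound finishes the proof. ∎

At lag one, the theorem gives $\big||g(z_n)|^2/D-1\big|\le\varepsilon$ throughout this period. Since $F(1)>0$, it also shows that every generation beats its parent. At long lags, (3) shows that the motion is diffusive.

**Proposition 11 (The Exponential Scale Is Optimal).** There is $C$ such that, for all sufficiently small $\varepsilon$, the probability that $|\varepsilon_{mn}|\le\varepsilon$ for all $m<n\le e^{CD}$ tends to zero.

*Proof.* If the estimate holds up to time $n$, then (2) gives $\|K_{[0,n]}-R_{[0,n]}\|\le\lambda$, so $L_{nn}^2\ge\lambda$. By Anderson's inequality,
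$$\mathbb P\big(|v_n|>2\mid\mathcal F_n\big)\ge\mathbb P\big(|\xi_n|>2/\sqrt\lambda\big)\ge e^{-C'D}.$$
This event violates the estimate at lag one. Take $C=2C'$. ∎

Thus, for $\gamma=1$ and small $\varepsilon$, the mean-field law first fails at time $e^{\Theta(D)}$.

## 4 The Horizon of Hierarchy

A set of agents is a *hierarchy* if the relation "beats" has no cycle on it. The advantage over an ancestor at lag $\ell$ has a systematic part of size about $\sqrt DF(\ell)$ and a random part of order one. The two balance at the following lag.

**Definition 7 (Horizon).** Set
$$\ell_*=\frac2{\mathfrak d}\Big(\frac{\log D}{2a}\Big)^{1/\gamma}.$$

For the squared exponential example, $\ell_*=(\log D)/\mathfrak d$.

**Theorem 12 (Sharp Transition from Hierarchy to Cycles).** Let Assumption 1 hold, and fix $\eta>0$. There is $c>0$ such that the following statements hold as $D\to\infty$, for every $\varepsilon\in(0,1)$ and every deterministic generation $t=t(D)\le e^{cD^\gamma}$.

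1. With probability tending to one, $z_n$ beats $z_m$ whenever $t\le m<n\le t+(1-\varepsilon)\ell_*$.
2. With probability tending to one, the generations in $[t,t+(1+\varepsilon)\ell_*]$ contain a cycle.
3. Fix $k$, and let $n_1<\dots<n_k\le e^{cD^\gamma}$ be deterministic generations with gaps of at least $(1+\varepsilon)\ell_*$. Then the payoffs $f(z_{n_j},z_{n_i})$, $i<j$, converge jointly in law to independent $\mathcal N(0,2h(0))$ variables. In particular, the tournament on these generations is asymptotically uniform.

*Proof.* Fix a small $\delta$, work on $\mathcal W$, and take $b=\lfloor\sqrt D\rfloor$. Each statement involves $O(\ell_*)$ deterministic generations $n$. By (4), with probability tending to one, the interval $I$ of Lemma 9 has $\zeta\le CD^{-1/4}$ for each of them.

Let $A$ be a large constant, and suppose first that $\ell=n-m\le A\ell_*$. By Lemma 5 and (3), every $j\in I$ satisfies
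$$\tfrac12(\Delta_{nj}+\Delta_{mj})\ge(1+o(1))\,\mathfrak d\ell/2+O(1),$$
with equality up to such errors when $m\le j<n$. Assumption 1 gives $-\log\kappa(\tau)=a\tau^\gamma+o(\log D)$, uniformly for $\tau=O(\ell_*)$. By (10), the indices with $|j-n|>(\log D)^{2/\gamma}$ contribute less than any power of $D$ to $\|w\|_1$. It follows that both $\sum_{i=m}^{n-1}w_i$ and $\|w\|_1$ equal
$$D^{-\frac12(\ell/\ell_*)^\gamma+o(1)}.$$
The error in (11) is smaller by a factor $D^{-1/4+o(1)}$. Thus $\mu_{nm}$ is positive and, uniformly in these pairs,
$$\mathbb E\big[f(z_n,z_m)\mid\mathcal F_T\big]=D^{\frac12-\frac12(\ell/\ell_*)^\gamma+o(1)}.$$
For $\ell\le(1-\varepsilon)\ell_*$, this mean exceeds a positive power of $D$, while the conditional variance is bounded. A union bound proves item 1.

Now let $\ell\ge(1+\varepsilon/2)\ell_*$. Then $\sqrt D\,\ell\|w\|_1\to0$. This follows from the estimate above when $\ell\le A\ell_*$, and from (10) when $\ell>A\ell_*$. Hence the conditional means and the corrections (9) tend to zero for such pairs.

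Take finitely many distinct pairs of this kind, such that any two of the generations involved either coincide or have a diverging gap. On $\mathcal G_T$, diverging gaps give diverging distances. So the covariance matrix (1) tends to $2h(0)\,\mathrm{Id}$, and the payoffs converge to independent centered Gaussians. This proves item 3.

For item 2, apply the last conclusion to the pairs
$$m_i=t+\lfloor i\varepsilon\ell_*/(3k)\rfloor,\qquad n_i=m_i+\lceil(1+\varepsilon/2)\ell_*\rceil,\qquad1\le i\le k.$$
With probability tending to $1-2^{-k}$, some $z_{m_i}$ beats $z_{n_i}$. Every generation beats its parent by Theorem 10, so this closes a cycle. Finally, let $k\to\infty$. ∎

## 5 The Cost of Evolutionary Stability

**Definition 8 (Stable Equilibria).** An *equilibrium* is a zero of $g$. It is *linearly stable* if every eigenvalue of $J(z)$ has nonpositive real part. A point $z$ is a *local evolutionarily stable strategy* (local ESS) if $f(x,z)<0$ for all $x\ne z$ in some neighborhood of $z$.

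Every local ESS satisfies $g(z)=0$ and $H^{(1,1)}(z)\preceq0$. Conversely, an equilibrium with $H^{(1,1)}(z)\prec0$ is a local ESS.

We use two known large deviation estimates:
$$\mathbb P\big(H^{(1,1)}(0)\preceq0\big)=e^{-(\frac{\log3}4+o(1))D^2},\qquad\mathbb P\big(\operatorname{spec}J(0)\subset\{\operatorname{Re}\le0\}\big)\le e^{-cD^2}\ \text{ for large }D.\tag{12}$$
The first is the probability that a GOE matrix is negative definite [18, 19]. The second follows from the large deviation principle for the real Ginibre ensemble, which has speed $D^2$ and a good rate function vanishing only at the circular law [20].

The scale $D^2$ reflects the Hessian covariance found in [1]. The Hessian of a scalar isotropic field contains an independent Gaussian multiple of the identity, so it is negative definite with probability at least $e^{-CD}$. Skew-symmetrization cancels that term.

### 5.1 A Lower Bound for Adaptive Search

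**Proposition 13 (Adaptive Search).** Let $D\ge2$. Let $\mathcal S$ be a Borel set of $D\times D$ matrices, and put $p=\mathbb P(J(0)\in\mathcal S)$. For every learning rule with $N\ge1$ measurements,
$$\mathbb P\big(\exists z:\ |z-\hat z|\le1,\ g(z)=0,\ J(z)\in\mathcal S\big)\le N\,e^{CD\log D}\,p^{1-1/D}.$$

*Proof.* Condition on the seed, and let $\mathcal A_k$ be generated by the first $k$ answers. By Proposition 1, $X_z=(g(z),J(z)/\beta)$ is a standard Gaussian vector in $\mathbb R^{D+D^2}$.

Orthonormalize the chosen functionals in the covariance inner product, replacing a redundant one by zero. Let $\chi_k$ be the value of the $k$th orthonormalized functional, and let $y_k(z)$ be the covariance of that functional with $X_z$. Then $y_k$ is $\mathcal A_{k-1}$-measurable. Unless the functional is zero, $\chi_k$ is standard normal given $\mathcal A_{k-1}$. By Lemma 2, the law of $X_z$ given $\mathcal A_k$ is Gaussian with mean and covariance
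$$\bar X_k(z)=\sum_{j\le k}\chi_jy_j(z),\qquad\Sigma_k(z)=\mathrm{Id}-\sum_{j\le k}y_j(z)y_j(z)^{\mathsf T}.$$
Put $q_k(z)=\sum_{j\le k}|y_j(z)|^2$, and call $z$ *explored* if $q_N(z)>\frac12$.

*Step 1: Each measurement has a bounded total effect.* Let $A_D=\int\|\operatorname{Cov}(X_0,X_z)\|\,dz$. The integrand is at most $CD^2e^{-c|z|^{2\gamma}}$, so $A_D\le e^{CD\log D}$. For a bounded, compactly supported vector field $\phi$, the Cauchy–Schwarz inequality and Schur's test give
$$\Big(\int\langle\phi(z),y_k(z)\rangle\,dz\Big)^2\le\operatorname{Var}\int\langle\phi(z),X_z\rangle\,dz\le A_D\int|\phi(z)|^2\,dz.$$
Hence $\int|y_k|^2\le A_D$ for each $k$, and
$$\int q_N(z)\,dz\le NA_D.\tag{13}$$

*Step 2: A likelihood ratio estimate.* Fix $z$, and let $k_z$ be the largest $k\le N$ with $q_k(z)\le\frac12$. This is a stopping time because $q_{k+1}$ is $\mathcal A_k$-measurable. The point $z$ is explored exactly when $k_z<N$.

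For $k\le k_z$, let $\Lambda_k(x)$ be the density of $\mathcal N(\bar X_k,\Sigma_k)$ relative to the standard Gaussian law, evaluated at $x$. By Gaussian convolution, $\Lambda_{k\wedge k_z}(x)$ is a martingale for each $x$. So $\Lambda:=\Lambda_{k_z}(x)$ has mean one.

At time $k_z$, we have $\det\Sigma\le1$ and $\Sigma^{-1}\preceq(1+2q)\,\mathrm{Id}$. Therefore
$$-\log\Lambda\le\tfrac12(1+2q)|x-\bar X|^2-\tfrac12|x|^2\le-\langle x,\bar X\rangle+\tfrac32|\bar X|^2+2q|x|^2.$$
Optional stopping gives $\mathbb E\bar X=0$ and $\mathbb E|\bar X|^2=\mathbb Eq\le\mathbb Eq_N(z)$. Hence
$$\mathbb E[-\log\Lambda]\le2(1+|x|^2)\,\mathbb Eq_N(z).$$
The function $\psi(t)=t-1-\log t$ is nonnegative and satisfies $t\le2+2\psi(t)$. Also, $\mathbb E\psi(\Lambda)=\mathbb E[-\log\Lambda]$. Together with Markov's inequality, these facts give
$$\mathbb E\big[\Lambda\,\mathbf 1_{k_z<N}\big]\le2\,\mathbb P(k_z<N)+2\,\mathbb E\psi(\Lambda)\le8(1+|x|^2)\,\mathbb Eq_N(z).\tag{14}$$

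*Step 3: Counting explored equilibria.* We use the weighted Kac–Rice formula [21, Theorems 6.2 and 6.4, Proposition 6.5]. For a $C^2$ Gaussian vector field $g$ with nondegenerate values on an open set, it states that the zeros with $J\in\mathcal S$ have intensity
$$p_{g(z)}(0)\;\mathbb E\big[|\det J(z)|\,\mathbf 1_{\mathcal S}(J(z))\mid g(z)=0\big],$$
where $p_{g(z)}$ is the density of $g(z)$. The formula extends from continuous to Borel weights because both sides define measures in $(z,J)$.

For each $k<N$, apply this formula conditionally on $\mathcal A_k$ to the set $\{z:k_z=k\}$. That set is $\mathcal A_k$-measurable and lies in the open set $\{q_k<1\}$, where $X_z$ is nondegenerate. Let $J'$ be an independent copy of $J(0)$. Summing over $k$, the expected number of explored equilibria with $J\in\mathcal S$ is
$$(2\pi)^{-D/2}\int\mathbb E\Big[|\det J'|\,\mathbf 1_{\mathcal S}(J')\,\Lambda_{k_z}(0,J'/\beta)\,\mathbf 1_{k_z<N}\Big]dz.$$
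By (13) and (14), this is at most
$$8NA_D\,\mathbb E\Big[\big(1+\|J'\|_F^2/\beta^2\big)\,|\det J'|\,\mathbf 1_{\mathcal S}(J')\Big]\le N\,e^{CD\log D}\,p^{1-1/D}.\tag{15}$$
The last step uses Hölder's inequality with exponent $D$, the bound $|\det J'|\le\|J'\|_F^D$, and $(\mathbb E\|J'\|_F^s)^{1/s}\le C(D+\sqrt s)$.

*Step 4: Exploring the output.* Choose $r_0>0$ with $\kappa(r_0^2)^2>\frac12$. After the rule stops, measure $g_1$ on an $r_0$-net of the unit ball around $\hat z$. This takes at most $e^{CD}$ further measurements. If $z$ is within $r_0$ of a net point $z'$, then the final value of $q(z)$ is at least $\kappa(|z-z'|^2)^2>\frac12$. So the extended rule explores the whole ball. Applying (15) to it proves the proposition. ∎

### 5.2 The Sharp Threshold

**Theorem 14 (Cost of Finding a Local ESS).** Let Assumption 1 hold, and fix $\varepsilon\in(0,\frac{\log3}4)$.

1. For large $D$, every learning rule with at most $\exp((\frac{\log3}4-\varepsilon)D^2)$ measurements outputs a point within distance $1$ of a local ESS with probability at most $e^{-\varepsilon D^2/2}$.
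2. There is a rule with at most $\exp((\frac{\log3}4+\varepsilon)D^2)$ nonadaptive measurements that does so with probability tending to one.

*Proof.* Item 1 follows from Proposition 13 and (12), with $\mathcal S=\{J:J+J^{\mathsf T}\preceq0\}$.

For item 2, write $H=H^{(1,1)}$. Call a point $x$ a *candidate* if $|g(x)|\le D^{-10}$ and $H(x)\preceq-D^{-2}\,\mathrm{Id}$. The two conditions are independent, and the first has probability at least $e^{-CD\log D}$.

The density of $H$ is proportional to $\exp(-\|H\|_F^2/(2\beta^2))$. A shift by $-D^{-2}\,\mathrm{Id}$ changes it by a bounded factor on $\{|\operatorname{tr}H|\le D^2\}$, and the complement of this set has probability at most $2e^{-cD^3}$. So, by (12), a fixed point is a candidate with probability $\exp(-(\frac{\log3}4+o(1))D^2)$.

Choose $\lceil\exp((\frac{\log3}4+\frac\varepsilon2)D^2)\rceil$ points so far apart that the joint law of the vectors $X_x$ is within $1/D$, in total variation, of a product law. Measure these vectors and output the first candidate. A candidate exists with probability tending to one.

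Each second partial derivative of a coordinate of $g$ is a stationary Gaussian field. Its variance is bounded and its canonical metric is Lipschitz, uniformly in $D$. By Dudley's bound and the Borell–TIS inequality [22], its supremum in absolute value over a unit ball exceeds $D^2$ with probability at most $e^{-cD^4}$. Thus, with probability tending to one, $J$ is $D^4$-Lipschitz on the unit balls around all the chosen points.

On that event, $H\preceq-\frac12D^{-2}\,\mathrm{Id}$ throughout the ball of radius $D^{-7}$ around a candidate $x$. On its boundary,
$$\langle g(z),z-x\rangle\le D^{-17}-\tfrac12D^{-16}<0.$$
By Brouwer's theorem, $g$ vanishes somewhere in this ball. That zero is a local ESS. ∎

**Corollary 15 (Linearly Stable Equilibria).** Under Assumption 1, there is $c>0$ such that the following holds for large $D$. A learning rule with at most $e^{cD^2}$ measurements outputs a point within distance $1$ of a linearly stable equilibrium with probability at most $e^{-cD^2}$. Moreover, with probability at least $1-e^{-cD^2}$, none of the first $e^{cD^2}$ generations of self-play lies within distance $1$ of such an equilibrium.

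*Proof.* Apply Proposition 13 with the second estimate in (12). Generation $z_n$ is the output of a rule with $nD$ measurements. A union bound over $n$ gives the last statement, after decreasing $c$. ∎

## 6 Conclusion

For smooth, completely monotone kernels with exponential or stretched exponential decay, we have described what selection does in a high-dimensional block isotropic game. Discrete-time self-play spends at least $\exp(cD^\gamma)$ generations in the nonvanishing-gradient regime, where concentrated populations are hierarchical [3]. Across generations, that hierarchy lasts only for $\ell_*\asymp(\log D)^{1/\gamma}$ steps. The other regime, a population settled at a stable equilibrium, is out of reach of every learning rule until it has made $\exp(cD^2)$ linear measurements. For a local ESS, the exact constant in the exponent is $\frac{\log3}4$.

Three questions remain open. Our constants depend on the step size, so Theorems 10 and 12 do not cover the flow $\dot z=g(z)$. Assumption 1 excludes kernels with polynomial decay, such as the rational quadratic kernel. Finally, Corollary 15 concerns equilibria only. It does not rule out capture by another kind of attractor after the period covered by Theorem 10.

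## Appendix A: Derivation of the Matrix Estimates

### A.1 Proof of Lemma 3

The upper bound holds because $r$ is summable.

For the lower bound, we first show that $(\Delta(|j-k|))_{0\le j,k\le n}$ is a matrix of squared Euclidean distances for every $n$. This is trivial for $n=0$. If it holds for $n$, then $R_{[0,n]}$ is positive semidefinite, so it is the Gram matrix of some vectors $y_0,\dots,y_n$. By Definition 4, the points $\eta\sum_{j<k}y_j$, for $0\le k\le n+1$, realize the required distances for $n+1$.

It follows that $m\mapsto e^{-s\Delta(|m|)}$ is a positive definite sequence for each $s>0$. It decays exponentially, so its Fourier series $\varphi_s$ is nonnegative, real analytic and not identically zero. Thus $\varphi_s$ is positive almost everywhere. Since $\varphi_s$ is the normalized convolution of $\varphi_{s/2}$ with itself, it is positive everywhere.

The symbol of $R$ is $\int\varphi_s\,\nu(ds)$. It is positive everywhere, and it is continuous because $r$ is summable. We take $2\lambda$ to be its minimum. ∎

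### A.2 Proof of Lemma 4

On $\mathcal G_n$, we have $\Delta_{jk}\ge c\min(|j-k|,M)$, so (2) gives the bound on $K_{jk}$. For lags up to $M$, (2) also gives
$$|K_{jk}-r(j-k)|\le C\varepsilon_0e^{-c|j-k|^\gamma}.$$
The longer lags contribute a negligible amount to each row sum. Choosing $\varepsilon_0$ small gives $\|K_I-R_I\|\le\lambda$, and Lemma 3 then yields the spectral bounds.

For $k\le j$, the identity $L=KL^{-\mathsf T}$ reads $L_{jk}=\sum_{i\le k}K_{ji}(L^{-1})_{ki}$. On $[0,n]$ we have $\|L^{-1}\|\le\lambda^{-1/2}$, and $\rho(j,i)\ge\rho(j,k)$ for $i\le k$. Hence
$$|L_{jk}|\le\lambda^{-1/2}\Big(\sum_{i\le k}K_{ji}^2\Big)^{1/2}\le Ce^{-c\rho(j,k)}.$$

For the inverse, we use the Combes–Thomas argument [23]. Fix $k\in I$, and let $W$ be the diagonal matrix with entries $e^{t\rho(j,k)}$. The triangle inequality and Schur's test give
$$\|WK_IW^{-1}-K_I\|\le C\max_i\sum_je^{-c\rho(i,j)}\big(e^{t\rho(i,j)}-1\big)\le Ct\le\lambda/2$$
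for a sufficiently small constant $t>0$. Therefore $\|WK_I^{-1}W^{-1}\|\le2/\lambda$. The $(j,k)$ entry of this matrix is $e^{t\rho(j,k)}(K_I^{-1})_{jk}$, which proves the last bound. ∎
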